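\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\Rea}{\mathcal{R}_s}
\newcommand{\Uimp}{\mathcal{U}_{\mathtt{imp}}}
\newcommand{\img}{\operatorname{img}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\val}{\operatorname{val}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{proposition}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}

\begin{document}
\begin{frontmatter}

\title{A matrix theoretic characterization of the strongly reachable subspace\\
of smooth time-varying systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
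This paper gives a closed-form representation of the strongly reachable subspace of a linear state-space system with smooth time-varying coefficients, at an arbitrary instant. Neither invertibility nor constant ranks are assumed. The subspace is the image, under a controllability matrix, of the kernel of one Markov parameter matrix, whose size is given explicitly and cannot be reduced in general. Its dimension lies between $f$ and $f+2\nu$, where $f$ is a generic dimension and $\nu$ is the multiplicity of a rank drop, and every value in this range occurs. For left-invertible systems we also bound the dimension of the space of admissible impulsive inputs sharply. If, in addition, an explicit polynomial has no nonnegative integer root, the exact dimension of both spaces is obtained from the transfer operator. The theorems of Qais, Bhawal and Pal on the strongly reachable subspace are recovered in the time-invariant, left-invertible case.
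\end{abstract}

\end{frontmatter}

\section{Introduction}

Much of the structure of a linear system is carried by two subspaces of its state-space. One consists of the states from which the output can be held at zero. The other consists of the states to which an impulsive input can move the system at once without causing an impulse in the output. These are the weakly unobservable and the strongly reachable subspaces. They underlie the structural invariants of \cite{Mor:73} and the treatment of singular optimal control in \cite{HauSil:83}, where they are computed recursively. Qais, Bhawal and Pal \cite{QaiBhaPal:21} replaced the recursion for the strongly reachable subspace $\Rea$ by a formula. They consider a time-invariant system $(A,B,C,D)$ whose space $\Uimp$ of admissible impulsive inputs has finite dimension $f$, which amounts to left-invertibility. Their Theorem 4.2 states that $\dim\Rea=f$ and $\Rea=\img[B\ AB\ \cdots\ A^{f-d}B]N$, where $d=\dim\ker D$ and $N$ is a kernel basis of the Markov parameter matrix with $f-d+1$ block columns. Their Theorem 4.7 obtains $f$ from $\det G(-s)^TG(s)$, with $G$ the transfer matrix. For constant coefficients, left-invertibility is a mild restriction: their proof shows that $n$ block columns suffice for every system with $n$ states, and the dimension of $\Rea$ follows from the invariants of \cite{Mor:73}.

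Time-invariance is a much stronger restriction. The inversion algorithm of \cite{Sil:69} applies to time-varying systems when certain ranks are constant. For analytic coefficients, invariant subspaces and zero dynamics are studied in \cite{Ilc:89}, \cite{BerIlcWir:15}, and the behavioural theory of \cite{IlcMeh:05} gives statements valid outside a discrete set of instants. The work closest to our subject is \cite{BouMar:99}, \cite{Bou:05}, where skew power series describe the structure at infinity and the impulsive behaviour of time-varying systems under a regularity condition. At an instant where a rank drops, new phenomena appear. Take
\begin{equation}\label{eq:Gamma}
\Gamma_\lambda:\qquad x_1'=u,\qquad x_2'=-x_2+u,\qquad y=\lambda x_1+tu,
\end{equation}
with $\lambda$ a positive integer. At an instant $t\neq0$ only the origin is strongly reachable. At $t=0$ the whole plane is, but reaching all of it requires the $\lambda$-th derivative of the Dirac impulse. So no bound in terms of $n$ limits the size of the Markov parameter matrix, and the nullities of successive Markov parameter matrices can stall for arbitrarily long before rising again. How large must the matrix be? And by how much can the dimension of $\Rea$ jump?

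We answer both questions for all systems with smooth coefficients. Theorem \ref{thm:main} gives a closed form for $\Rea$ with an explicit number of block columns, and it bounds the jump in dimension by twice the multiplicity of a rank drop. Theorem \ref{thm:transfer} concerns left-invertible systems. It proves $\mu\leqslant\dim\Uimp\leqslant2\mu-f$, where $\mu$ is read from a determinant of the transfer operator and $f$ is the generic dimension of $\Rea$. It also proves $\dim\Rea=\mu$ when an indicial polynomial has no nonnegative integer root. Proposition \ref{prop:sharp} shows that these bounds are attained. We have not found these results in the literature.

Several of the tools are classical. Nullities of block Toeplitz matrices are used to detect invertibility and zero structure in \cite{SaiMas:69}, \cite{VanDewVan:79}. That integer roots of an indicial polynomial control series solutions goes back to Frobenius; see \cite{Abr:99} for linear systems and \cite{DenLip:84} for the passage from approximate to exact solutions. Our dimension bounds are in the spirit of the index theorems of \cite{Mal:74}, although we do not use those theorems. Our method is to let the Markov parameter matrix depend on a parameter that shifts the orders of the impulses, and then to count the zeros of one of its minors.

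\section{Notation and Preliminaries}

\subsection{Notation}
We write $\Nat=\{0,1,\dots\}$, $\PS=\R[[t]]$ and $\K=\R((t))$. A prime denotes $d/dt$. The valuation of a nonzero power series is its lowest exponent. The symbol $O(t^k)$ stands for a vector with entries in $t^k\PS$, and $O(t^\infty)=0$. Ranks of matrices over $\PS$ are taken over $\K$, and $\K L$ is the $\K$-span of a set $L\subseteq\PS^n$. A minor of size zero equals $1$. The symbol $\col$ denotes vertical stacking.

Let $\Delta=\Delta_\infty$ be the real span of the Dirac impulse $\delta$ and its derivatives, and let $\Delta_k$ be the span of the $\delta^{(i)}$ with $i<k$. We identify $u=\sum_{i<k}u_i\delta^{(i)}\in\Delta_k^m$ with $\col(u_0,\dots,u_{k-1})$. The \emph{order} of $u\ne0$ is the largest $i$ with $u_i\neq0$. The ring $\PS$ acts on $\Delta$ by $t\delta=0$ and $t\delta^{(i)}=-i\delta^{(i-1)}$. The pairing
\[
\langle u,v\rangle:=\sum_i(-1)^iu_i^Tv^{(i)}(0),\qquad u\in\Delta^m,\ v\in\PS^m,
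\]
satisfies $\langle u',v\rangle=-\langle u,v'\rangle$, and $\langle Xu,v\rangle=\langle u,X^Tv\rangle$ for matrices $X$ over $\PS$. Every linear functional on $\Delta^m$ is $\langle\cdot,v\rangle$ for some $v\in\PS^m$. It vanishes on $\Delta_k^m$ if and only if $v=O(t^k)$.

\subsection{The strongly reachable subspace}
Let $\Sigma$ be the system
\begin{equation}\label{eq:sys}
x'=A(t)x+B(t)u,\qquad y=C(t)x+D(t)u,
\end{equation}
with $n$ states, $m$ inputs, $p$ outputs and real $C^\infty$ coefficients. We place the instant of interest at $t=0$. For each $u\in\Delta^m$, the equations
\begin{equation}\label{eq:imp}
\xi'+x_+\delta=A\xi+Bu,\qquad \eta=C\xi+Du
\end{equation}
determine $\xi\in\Delta^n$, $x_+\in\R^n$ and $\eta\in\Delta^p$ uniquely. Indeed, comparing orders shows that $(\xi,x_+)\mapsto\xi'-A\xi+x_+\delta$ is injective, so it maps $\Delta_{k-1}^n\times\R^n$ onto $\Delta_k^n$ for $k\geqslant1$. In particular, $u\in\Delta_k^m$ implies $\xi\in\Delta_k^n$.

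If $\Sigma$ is at rest for $t<0$, its response to $u$ is $x=\xi+H\Phi x_+$, where $H$ is the unit step, $\Phi'=A\Phi$ and $\Phi(0)=I$. Thus $x_+=x(0^+)$ is the \emph{jump} caused by $u$, and $\eta$ is the impulsive part of the output. A regular term added to $u$ would change neither. The definitions of \cite{HauSil:83}, \cite{QaiBhaPal:21} therefore take the following form.

\begin{definition}
An input $u\in\Delta^m$ is \emph{admissible} if $\eta=0$. The admissible inputs form the space $\Uimp$, and their jumps form the \emph{strongly reachable subspace} $\Rea$. The jumps of the admissible inputs in $\Delta_k^m$ form the subspace $\Rk_k$. Thus $\Rk_0\subseteq\Rk_1\subseteq\cdots\subseteq\Rk_\infty=\Rea$.
\end{definition}

Only the Taylor series of the coefficients enter \eqref{eq:imp}. From now on $A,B,C,D$ are therefore arbitrary matrices over $\PS$.

\subsection{The transfer operator}
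Let $\E$ be the ring of skew power series $g=\sum_{j\geqslant0}\zeta^jg_j(\alpha)$, with $g_j\in\R(\alpha)$, multiplied according to
\begin{equation}\label{eq:rule}
\varphi(\alpha)\,\zeta=\zeta\,\varphi(\alpha-1),\qquad\varphi\in\R(\alpha).
\end{equation}
Let $\E_0$ be the subring in which each $g_j$ is a polynomial of degree at most $j$. It acts faithfully on $\R((s^{-1}))$ by
\[
g\,s^q=\sum_{j\geqslant0}g_j(q)s^{q-j},\qquad q\in\mathbb{Z}.
\]
This action preserves the \emph{strictly proper} series, that is, those containing only negative powers of $s$. The element $\zeta$ acts as $s^{-1}$, and $-\zeta\alpha$ acts as $-d/ds$.

As in the Laplace transform, we identify $\delta^{(i)}$ with $s^i$, and we embed $\PS$ in $\E_0$ by $t\mapsto-\zeta\alpha$. This reproduces the action of $\PS$ on $\Delta=\R[s]$, and differentiation in $\Delta$ becomes multiplication by $s$. The Leibniz rule $sa-as=a'$ gives
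\begin{equation}\label{eq:leibniz}
a\zeta-\zeta a=\zeta a'\zeta,\qquad a\in\PS.
\end{equation}
The \emph{transfer operator} of $\Sigma$ is
\begin{equation}\label{eq:G}
G:=D+C(I-\zeta A)^{-1}\zeta B=\sum_{j\geqslant0}\zeta^jG_j(\alpha)\in\E_0^{p\times m},
\end{equation}
where the inverse is a geometric series. We call the $G_j$ the \emph{Markov parameters}. For example, $G_0=D(0)$ and $G_1(\alpha)=C(0)B(0)-\alpha D'(0)$. For constant coefficients, $G_j=CA^{j-1}B$ when $j\geqslant1$.

\begin{proposition}\label{prop:G}
The following statements hold.
\begin{enumerate}
\item An input $u\in\Delta^m$ is admissible if and only if $Gu$ is strictly proper. If $u$ is admissible and $x_+=0$, then $Gu=0$.
\item If $D=\sum_jD_jt^j$, then the coefficient of $\alpha^j$ in $G_j(\alpha)$ is $(-1)^jD_j$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{1.} By \eqref{eq:imp}, $(I-\zeta A)\xi=\zeta Bu-\zeta x_+$. Hence $Gu=\eta+C(I-\zeta A)^{-1}\zeta x_+$. The first term is a polynomial in $s$ and the second is strictly proper.

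\noindent\textbf{2.} The series with $\deg g_j<j$ for all $j$ form a two-sided ideal of $\E_0$. It contains $\zeta$, and hence the entries of $G-D$. Finally, $t^j=(-1)^j\zeta^j\alpha(\alpha-1)\cdots(\alpha-j+1)$.
\end{proof}

\section{Characterization of the weakly unobservable subspace of the adjoint system}

For constant coefficients, $\Rea^\perp$ is the weakly unobservable subspace of the dual system \cite{HauSil:83}. We need a version of this duality that keeps track of orders. The \emph{adjoint} of $\Sigma$ has the state equation $z'=-A^Tz-C^Tv$ and the output $B^Tz+D^Tv$. For $k\in\Nat\cup\{\infty\}$, let $\mathcal{V}_k$ be the set of values $z(0)$ of the pairs $(z,v)\in\PS^n\times\PS^p$ with
\begin{equation}\label{eq:adj}
z'+A^Tz+C^Tv=O(t^k),\qquad B^Tz+D^Tv=O(t^k).
\end{equation}
Thus $\mathcal{V}_\infty$ is the weakly unobservable subspace of the adjoint, in the sense of formal power series. We also use the controllability matrix of \cite{SilMea:67},
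\[
\mathcal{C}_k:=\begin{bmatrix}B^{[0]}(0)&\cdots&B^{[k-1]}(0)\end{bmatrix},\qquad B^{[0]}:=B,\quad B^{[i+1]}:=AB^{[i]}-(B^{[i]})'.
\]

\begin{lemma}\label{lem:dual}
The following statements hold.
\begin{enumerate}
\item $\mathcal{V}_k=\Rk_k^\perp$ for all $k\in\Nat\cup\{\infty\}$. Each element of this space comes from a pair for which the first expression in \eqref{eq:adj} is exactly zero.
\item For $k\in\Nat$, the jump caused by $u\in\Delta_k^m$ is $x_+=\mathcal{C}_ku$.
\end{enumerate}
\end{lemma}
\begin{proof}
Pairing the two equations \eqref{eq:imp} with arbitrary $z$ and $v$, and adding, gives
\begin{equation}\label{eq:green}
\langle u,B^Tz+D^Tv\rangle+\langle\xi,z'+A^Tz+C^Tv\rangle=\langle\eta,v\rangle+z(0)^Tx_+.
\end{equation}
\textbf{1.} If \eqref{eq:adj} holds and $u\in\Delta_k^m$ is admissible, then \eqref{eq:green} reduces to $z(0)^Tx_+=0$. Conversely, let $z_0\perp\Rk_k$. The functional $u\mapsto-z_0^Tx_+$ on $\Delta_k^m$ vanishes on the kernel of $u\mapsto\eta$. It therefore equals $\langle\eta,v\rangle$ for some $v\in\PS^p$. Let $z$ solve $z'=-A^Tz-C^Tv$ with $z(0)=z_0$. By \eqref{eq:green}, $B^Tz+D^Tv$ annihilates $\Delta_k^m$, so it is $O(t^k)$.

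\noindent\textbf{2.} Take $v=0$ and $z'=-A^Tz$, with $z(0)$ arbitrary. Then $(B^Tz)^{(i)}=(-1)^i(B^{[i]})^Tz$, and \eqref{eq:green} becomes $z(0)^T\mathcal{C}_ku=z(0)^Tx_+$.
\end{proof}

\section{Characterization of the strongly reachable subspace}

This section has three parts. The first gives closed forms for $\Uimp$ and $\Rea$, the second relates their dimensions to the transfer operator, and the third shows that the bounds are attained.

\subsection{Closed forms for the admissible impulsive inputs and the strongly reachable subspace}

Define the \emph{Markov parameter matrix}
\begin{equation}\label{eq:M}
\M_k(\alpha):=\begin{bmatrix}
G_0(\alpha)&G_1(\alpha+1)&\cdots&G_{k-1}(\alpha+k-1)\\
0&G_0(\alpha+1)&\cdots&G_{k-2}(\alpha+k-1)\\
\vdots&&\ddots&\vdots\\
0&0&\cdots&G_0(\alpha+k-1)
\end{bmatrix}.
\end{equation}
Its block $(i,j)$, for $0\leqslant i\leqslant j<k$, is $G_{j-i}(\alpha+j)$. If $a\in\mathbb{Z}$ and $u$ has degree less than $a+k$ in $s$, then $\M_k(a)$ maps the coefficients of $s^a,\dots,s^{a+k-1}$ in $u$ to the corresponding coefficients of $Gu$. By Proposition \ref{prop:G} and Lemma \ref{lem:dual},
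\begin{equation}\label{eq:Rk}
\Uimp\cap\Delta_k^m=\ker\M_k(0),\qquad \Rk_k=\mathcal{C}_k\ker\M_k(0).
\end{equation}
The problem is to find a value of $k$ that is large enough.

A square matrix over $\E$ is invertible if and only if its $\zeta^0$-coefficient is invertible over $\R(\alpha)$. Every nonzero element of $\E$ is thus a power of $\zeta$ times a unit, on either side. Elimination with pivots of least valuation gives
\begin{equation}\label{eq:smith}
G=U\begin{bmatrix}Z&0\\0&0\end{bmatrix}V,\qquad Z=\operatorname{diag}(\zeta^{\mu_1},\dots,\zeta^{\mu_{m'}}),
\end{equation}
with $U$ and $V$ invertible over $\E$. The construction \eqref{eq:M} applies to every matrix over $\E$, and by \eqref{eq:rule} it takes products to products. So the nullity of $\M_k(\alpha)$ over $\R(\alpha)$ is
\begin{equation}\label{eq:kappa}
\kappa_k=(m-m')k+\sum_{i=1}^{m'}\min(k,\mu_i).
\end{equation}

\begin{definition}\label{def:ind}
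The system $\Sigma$ is \emph{left-invertible} if $m'=m$, or equivalently if the sequence $(\kappa_k)$ is bounded. In that case, let $\rho$ be the least $k\in\Nat$ with $\kappa_k=\kappa_{k+1}$, and put $\mu:=\kappa_\rho=\sum_i\mu_i$. The \emph{indicial polynomial} $\chi(\alpha)$ is the monic greatest common divisor of the minors of size $(\rho+1)m-\mu$ of $\M_{\rho+1}(\alpha-\rho)$. A \emph{resonance} is a root of $\chi$ in $\Nat$. Finally,
\[
h_0:=\max\big(\{\rho\}\cup\{q+1\mid q\text{ is a resonance}\}\big).
\]
\end{definition}

By \eqref{eq:kappa}, $\rho\leqslant\mu$ and $\kappa_k=\mu$ for all $k\geqslant\rho$. Hence $\chi\neq0$, and $\chi(q)=0$ if and only if $\dim\ker\M_{\rho+1}(q-\rho)>\mu$.

\begin{lemma}\label{lem:U}
The space $\Uimp$ is finite-dimensional if and only if $\Sigma$ is left-invertible. In that case the following statements hold.
\begin{enumerate}
\item $\Uimp=\ker\M_{h_0}(0)$, and hence $\Rea=\Rk_{h_0}$.
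\item $\mu\leqslant\dim\Uimp\leqslant2\mu$.
\item If $\Sigma$ has no resonance, then $\dim\Rea=\dim\Uimp=\mu$.
\end{enumerate}
\end{lemma}

To treat an arbitrary system we associate a left-invertible one with it. We run the recursion of \cite{HauSil:83} over the ring $\PS$, with $A$ replaced by $A-d/dt$ as is usual for time-varying systems:
\begin{equation}\label{eq:L}
L_0:=\{0\},\qquad L_{j+1}:=L_j+\{Aw-w'+Bu\mid w\in L_j,\ u\in\PS^m,\ Cw+Du=0\}.
\end{equation}
For every scalar $a$ we have
\begin{equation}\label{eq:scale}
A(aw)-(aw)'+B(au)=a(Aw-w'+Bu)-a'w,
\end{equation}
so each $L_j$ is a $\PS$-submodule of $\PS^n$. Let $\ell$ be the least $j$ with $\K L_j=\K L_{j+1}$. We call $f:=\dim_{\K}\K L_\ell$ the \emph{generic dimension}. Clearly $\ell\leqslant f\leqslant n$.

Call a subspace $\mathcal{W}\subseteq\K^n$ \emph{invariant} if
\[
w\in\mathcal{W},\quad u\in\K^m,\quad Cw+Du=0\quad\Longrightarrow\quad Aw-w'+Bu\in\mathcal{W}.
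\]
Clearing denominators by means of \eqref{eq:scale} shows that $\K L_\ell$ is invariant. By induction, every invariant subspace contains all the $L_j$. So $\K L_\ell$ is the smallest invariant subspace.

The module $\K L_\ell\cap\PS^n$ is a direct summand of $\PS^n$, since the quotient is torsion-free. Choose $T=[W\ \ W_2]$, invertible over $\PS$, such that the $f$ columns of $W$ are a basis of this module. The change of state $x=T\tilde x$ produces the coefficients
\begin{equation}\label{eq:coord}
T^{-1}(AT-T')=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad T^{-1}B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\qquad CT=\begin{bmatrix}C_1&C_2\end{bmatrix}.
\end{equation}
It replaces $\xi$, $x_+$ and $L_j$ by $T^{-1}\xi$, $T(0)^{-1}x_+$ and $T^{-1}L_j$, and it leaves $\eta$ unchanged. Let $r$ be the rank of $[C_1\ \ D]=[CW\ \ D]$. Two integers measure how singular the instant $t=0$ is:
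\begin{itemize}
\item $\gamma$ is the least element of $\Nat$ such that the columns of $t^\gamma W$ lie in $L_\ell$;
\item $\nu$ is the least valuation of a nonzero minor of size $r$ of $[CW\ \ D]$.
\end{itemize}
Choose $[Q\ \ Q_0]$, invertible over $\PS$, such that the columns of $Q_0$ are a basis of the kernel of $[C_1\ \ D]$ in $\PS^{f+m}$. The \emph{reduced system} is
\begin{equation}\label{eq:red}
\bar\Sigma:=(A_{22},\bar B,C_2,\bar D),\qquad\bar B:=[A_{21}\ \ B_2]Q,\qquad\bar D:=[C_1\ \ D]Q.
\end{equation}
The matrix $\bar D$ has full column rank $r$, and the least valuation of its nonzero minors of size $r$ is again $\nu$. Objects attached to $\bar\Sigma$ carry a bar. The main result is the following.

\begin{theo}\label{thm:main}
Let $\Sigma$ be any system \eqref{eq:sys} with smooth or formal power series coefficients. Then $\bar\Sigma$ is left-invertible and $\bar\mu\leqslant\nu$. With
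\[
h:=\ell+\gamma+\bar h_0,
\]
the following statements hold.
\begin{enumerate}
\item $\Rea=\img\mathcal{C}_hN$, where the columns of $N$ are a basis of $\ker\M_h(0)$. The same is true with any larger integer in place of $h$.
\item $\Rea=\img W(0)\oplus W_2(0)\bar{\mathcal{R}}_s$.
\item $f\leqslant\dim\Rea\leqslant f+2\nu$. If $\bar\Sigma$ has no resonance, then $\dim\Rea=f+\bar\mu\leqslant f+\nu$ and $h\leqslant\ell+\gamma+\nu$.
\end{enumerate}
\end{theo}

The proofs of Lemma \ref{lem:U} and Theorem \ref{thm:main} rest on two properties of $\M_k(\alpha)$, which we establish first. Both use the bound $\deg G_j\leqslant j$.

\begin{lemma}\label{lem:count}
If $\Sigma$ is left-invertible and $p=m$, then $\dim\ker\M_{k_0}(0)\leqslant2\mu$ for every $k_0\geqslant1$.
\end{lemma}
\begin{proof}
Put $e:=\dim\ker\M_{k_0}(0)-\mu$. We may assume $e>0$. Let $k\geqslant\max(k_0,\rho)$. The $km\times km$ matrix $\M_k(\alpha)$ has rank $km-\mu$. So it has a submatrix $X(\alpha)$, obtained by deleting $\mu$ rows and $\mu$ columns, with $\det X\neq0$.

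We first bound $\deg\det X$. Label each row and column by its block index in $\{0,\dots,k-1\}$. A nonzero entry with row label $i$ and column label $j$ has degree at most $j-i$. Every nonzero term of $\det X$ therefore has degree at most the sum of the retained column labels minus the sum of the retained row labels. This number equals the sum of the deleted row labels minus the sum of the deleted column labels. Hence
\[
\deg\det X\leqslant\mu(k-1).
\]

Next we count zeros. Let $a\in\{0,\dots,k-k_0\}$. The matrix $\M_k(-a)$ is block upper triangular, and its rows and columns with labels $a,\dots,a+k_0-1$ form the diagonal block $\M_{k_0}(0)$. For square $X_1$ and $X_2$, the nullity of $\left[\begin{smallmatrix}X_1&*\\0&X_2\end{smallmatrix}\right]$ is at least that of $X_1$, as right null vectors show, and at least that of $X_2$, as left null vectors show. Applying this twice, we find that $\M_k(-a)$ has rank at most $km-\mu-e$. Thus $X(-a)$ has nullity at least $e$, and so $(\alpha+a)^e$ divides $\det X$.

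It follows that $(k-k_0+1)e\leqslant\mu(k-1)$. Letting $k\to\infty$ gives $e\leqslant\mu$.
\end{proof}

\begin{lemma}\label{lem:nu}
Suppose that $D$ has full column rank, and let $\nu_D$ be the least valuation of its nonzero minors of size $m$. Then $\Sigma$ is left-invertible and $\mu\leqslant\nu_D$.
\end{lemma}
\begin{proof}
Multiply block $(i,j)$ of $\M_k(\alpha)$ by $\alpha^{i-j}$. This scales rows and columns, so it preserves the rank over $\R(\alpha)$. By Proposition \ref{prop:G}, as $\alpha\to\infty$ the result tends to the upper triangular block Toeplitz matrix with blocks $(-1)^{j-i}D_{j-i}$. With the block indices reversed, this is the matrix of multiplication by $D(-t)$ from $(\PS/t^k\PS)^m$ to $(\PS/t^k\PS)^p$. If $t^{a_1},\dots,t^{a_m}$ are the invariant factors of $D$, its nullity is $\sum_i\min(k,a_i)\leqslant\sum_ia_i=\nu_D$. The rank cannot increase in the limit, so $\kappa_k\leqslant\nu_D$ for every $k$.
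\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:U}]
Specializing $\alpha$ cannot increase the rank, so
\begin{equation}\label{eq:spec}
\dim\ker\M_k(a)\geqslant\kappa_k\qquad\text{for all }a\in\R.
\end{equation}
By \eqref{eq:Rk} and \eqref{eq:kappa}, $\Uimp$ is infinite-dimensional if $\Sigma$ is not left-invertible, and $\dim\Uimp\geqslant\mu$ otherwise. Assume from now on that $\Sigma$ is left-invertible.

\noindent\textbf{Claim:} If $u\in\Delta^m$ has order $q$, and the coefficients of $s^{q-\rho},\dots,s^q$ in $Gu$ vanish, then $q$ is a resonance.

Put $u_i=0$ for $i<0$. The vector $\col(u_{q-\rho},\dots,u_q)$ lies in $\ker\M_{\rho+1}(q-\rho)$, and its last block is nonzero. This kernel also contains $\ker\M_\rho(q-\rho)\times\{0\}$, which has dimension at least $\mu$ by \eqref{eq:spec}. So its dimension exceeds $\mu$, which proves the claim.

\noindent\textbf{1.} The claim applies to every admissible input of order $q\geqslant\rho$. Thus every nonzero admissible input has order less than $h_0$, and \eqref{eq:Rk} gives the statement. In particular, $\Uimp$ is finite-dimensional.

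\noindent\textbf{2.} By \eqref{eq:smith}, $G=U_1ZV$, where $U_1$ consists of the first $m$ columns of $U$. The $\zeta^0$-coefficient of $U_1$ has rank $m$, so some $m$ rows of $U_1$ form an invertible matrix over $\E$. Keep only the corresponding $m$ outputs. The resulting system is square and left-invertible, it has the same $\mu$, and every input admissible for $\Sigma$ is admissible for it. Lemma \ref{lem:count} now gives $\dim\Uimp\leqslant2\mu$.

\noindent\textbf{3.} Here $h_0=\rho$ and $\chi(\rho)\neq0$. Hence $\dim\Uimp=\dim\ker\M_{\rho+1}(0)=\mu$. If a nonzero admissible input $u$ had $x_+=0$, then $Gu=0$ by Proposition \ref{prop:G}, and by the claim its order would be a resonance. So $u\mapsto x_+$ is a bijection from $\Uimp$ onto $\Rea$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:nu}, applied to $\bar\Sigma$, gives its left-invertibility and $\bar\mu\leqslant\nu$.

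\noindent\textbf{1 and 2.} We work in the coordinates \eqref{eq:coord}, in which $\K L_\ell=\K^f\times\{0\}$. In view of \eqref{eq:Rk}, and since $\Rk_h\subseteq\Rk_k\subseteq\Rea$ for $k\geqslant h$, it suffices to prove
\begin{equation}\label{eq:incl}
\Rea\subseteq\R^f\times\bar{\mathcal{R}}_s\subseteq\Rk_h.
\end{equation}

Invariance of $\K^f\times\{0\}$ means that $C_1w_1+Du=0$ implies $A_{21}w_1+B_2u=0$. Thus $[A_{21}\ \ B_2]Q_0=0$. If $\Pi$ denotes the first $r$ rows of $[Q\ \ Q_0]^{-1}$, it follows that
\[
[A_{21}\ \ B_2]=\bar B\Pi,\qquad[C_1\ \ D]=\bar D\Pi.
\]
Let $u$ be admissible, and partition $\xi=\col(\xi_1,\xi_2)$ and $x_+=\col(x_{1+},x_{2+})$. For $\bar u:=\Pi\col(\xi_1,u)\in\Delta^r$, equations \eqref{eq:imp} give
\[
\xi_2'+x_{2+}\delta=A_{22}\xi_2+\bar B\bar u,\qquad C_2\xi_2+\bar D\bar u=0.
\]
So $x_{2+}\in\bar{\mathcal{R}}_s$. This is the first inclusion in \eqref{eq:incl}.

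For the second inclusion, let $z_0\perp\Rk_h$. By Lemma \ref{lem:dual} there is a pair $(z,v)$ with
\[
z(0)=z_0,\qquad z'+A^Tz+C^Tv=0,\qquad B^Tz+D^Tv=O(t^h).
\]
Whenever $w\in\PS^n$ and $u\in\PS^m$ satisfy $Cw+Du=0$, we have
\[
z^T(Aw-w'+Bu)=-(z^Tw)'+(B^Tz+D^Tv)^Tu.
\]
Induction along \eqref{eq:L} therefore gives $z^Tw=O(t^{h-j+1})$ for all $w\in L_j$ and $j\leqslant\ell$. Write $z=\col(z_1,z_2)$. Since $L_\ell$ contains $t^\gamma\PS^f\times\{0\}$, we conclude that
\[
z_1=O(t^{h-\ell-\gamma+1})=O(t^{\bar h_0+1}).
\]
In particular $z_1(0)=0$ and $z_1'=O(t^{\bar h_0})$. The equations for $(z,v)$, written in blocks, now give
\begin{align*}
z_2'+A_{22}^Tz_2+C_2^Tv&=-A_{12}^Tz_1=O(t^{\bar h_0}),\\
A_{21}^Tz_2+C_1^Tv&=-z_1'-A_{11}^Tz_1=O(t^{\bar h_0}),\\
B_2^Tz_2+D^Tv&=-B_1^Tz_1+O(t^h)=O(t^{\bar h_0}).
\end{align*}
Stacking the last two lines and multiplying by $Q^T$ yields $\bar B^Tz_2+\bar D^Tv=O(t^{\bar h_0})$. So $(z_2,v)$ satisfies \eqref{eq:adj} for $\bar\Sigma$ with $k=\bar h_0$. By Lemmas \ref{lem:dual} and \ref{lem:U}, $z_2(0)$ is orthogonal to $\bar{\mathcal{R}}_{\bar h_0}=\bar{\mathcal{R}}_s$. Hence $z_0\perp\R^f\times\bar{\mathcal{R}}_s$, which proves \eqref{eq:incl}.

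\noindent\textbf{3.} By Statement 2, $\dim\Rea=f+\dim\bar{\mathcal{R}}_s$. Lemma \ref{lem:U} gives $\dim\bar{\mathcal{R}}_s\leqslant\dim\bar{\mathcal{U}}_{\mathtt{imp}}\leqslant2\bar\mu\leqslant2\nu$. If $\bar\Sigma$ has no resonance, the same lemma gives $\dim\bar{\mathcal{R}}_s=\bar\mu$, and $\bar h_0=\bar\rho\leqslant\bar\mu\leqslant\nu$.
\end{proof}

When $\nu=0$ we have $\bar\mu=\bar\rho=0$ and $\bar\chi=1$. In that case $h=\ell+\gamma$ and $\Rea=\img W(0)$. The next two remarks use this.

\begin{remark}\label{rem:lti}
For constant coefficients, $L_j$ is the $\PS$-span of the $j$-th subspace in the recursion of \cite{HauSil:83}. Hence $\gamma=\nu=0$, $h=\ell$ and $\dim\Rea=f$. Also $\mathcal{C}_k=[B\ AB\ \cdots\ A^{k-1}B]$, and $\M_k$ is the matrix of \cite{QaiBhaPal:21} with its block rows reversed. Suppose further that $\Sigma$ is left-invertible. Then $\chi=1$, so $\dim\Uimp=f$ by Lemma \ref{lem:U}. Moreover $B$ is injective on $\ker D$, so $L_1$ has rank $d=\dim\ker D$ and $\ell\leqslant f-d+1$. This recovers \cite[Theorem 4.2]{QaiBhaPal:21}.
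\end{remark}

\begin{remark}
Suppose that the coefficients are analytic. By \eqref{eq:scale}, $\K L_{j+1}$ is obtained from $\K L_j$ by adjoining the vectors $Aw-w'+Bu$, where $(w,u)$ runs through a basis of the solutions of $Cw+Du=0$ in $\K L_j\times\K^m$. These finitely many bases can be taken meromorphic, and $T$ can be taken analytic. The same bases then serve at every small $t_0\neq0$. At such an instant $W(t_0)$ has rank $f$ and $[CW\ \ D](t_0)$ has rank $r$, so the strongly reachable subspace at $t_0$ is $\img W(t_0)$. Thus $f$ is the dimension at all nearby instants. Theorem \ref{thm:main} says that $\Rea$ contains the limit of the nearby subspaces and exceeds it by at most $2\nu$ dimensions.
\end{remark}

\subsection{Dimension of the strongly reachable subspace from the transfer operator}

We now express $\mu$ as a determinant and sharpen Statement 2 of Lemma \ref{lem:U}. The substitutions $\alpha^*=-1-\alpha$ and $\zeta^*=-\zeta$ respect \eqref{eq:rule} when the order of factors is reversed. They define an anti-automorphism of $\E$ that fixes $t$. For matrices we combine it with transposition. Then $G^*$ is the transfer operator of the adjoint system, and $G^*=G(-s)^T$ for constant coefficients.

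The Dieudonn\'e determinant \cite{Die:43} is a homomorphism from the invertible matrices of a given size over a skew field to the abelianized multiplicative group of that field. It is trivial on elementary matrices, and it sends a diagonal matrix to the class of the product of its diagonal entries. Apply it over the skew field of fractions of $\E$, and compose it with the valuation in $\zeta$. This gives an integer $\val\det X$ that is additive over products. It vanishes when $X$ is invertible over $\E$, because $X$ can then be diagonalized with unit pivots.

The following lemma adapts the positivity argument behind \cite[Theorem 4.7]{QaiBhaPal:21}. The line $\operatorname{Re}\alpha=-\frac12$ takes the place of the imaginary axis.

\begin{lemma}\label{lem:det}
If $\Sigma$ is left-invertible, then $G^*G$ is nonsingular and $\val\det(G^*G)=2\mu$.
\end{lemma}
\begin{proof}
Write $G=U_1ZV$ as before, and let $Y(\alpha)$ be the $\zeta^0$-coefficient of $U_1$. It has rank $m$. The $\zeta^0$-coefficient of $U_1^*U_1$ is $Y(-1-\alpha)^TY(\alpha)$. On the line $\operatorname{Re}\alpha=-\frac12$, the number $-1-\alpha$ is the complex conjugate of $\alpha$. So this matrix is positive definite at all but finitely many points of the line, and $U_1^*U_1$ is invertible over $\E$. The result follows from $G^*G=V^*Z^*(U_1^*U_1)ZV$.
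\end{proof}

\begin{theo}\label{thm:transfer}
Let $\Sigma$ be left-invertible, with transfer operator $G$ and generic dimension $f$. Then $\mu=\frac12\val\det(G^*G)$, and the following statements hold.
\begin{enumerate}
\item $f\leqslant\mu\leqslant\dim\Uimp\leqslant2\mu-f$. In particular, $f\leqslant\dim\Rea\leqslant2\mu-f$.
\item If $\Sigma$ has no resonance, then $\dim\Rea=\dim\Uimp=\frac12\val\det(G^*G)$.
\end{enumerate}
\end{theo}
\begin{proof}
By Lemmas \ref{lem:U} and \ref{lem:det} and Theorem \ref{thm:main}, it only remains to prove $\dim\Uimp\leqslant2\mu-f$. Together with $\mu\leqslant\dim\Uimp$, this implies $f\leqslant\mu$. We use induction on $\mu$. If $D$ has full column rank, then $L_1=\{0\}$ and $f=0$, so Lemma \ref{lem:U} applies. This includes the case $\mu=0$, in which $D(0)$ is injective.

Otherwise, after a change of input that is invertible over $\PS$, the last column of $D$ is zero. Such a change does not affect $\mu$, $f$ or $\dim\Uimp$. Write $B=[B^\circ\ \ b]$ and $D=[D^\circ\ \ 0]$. We integrate the last input, as in the transformation of Goh \cite{Goh:66} and the structure algorithm of \cite{Sil:69}, \cite{HauSil:83}. That is, we define
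\[
\widehat\Sigma:=\big(A,\ [B^\circ\ \ Ab-b'],\ C,\ [D^\circ\ \ Cb]\big)
\]
and mark its objects with a hat. By \eqref{eq:leibniz}, $\zeta b=(I-\zeta A)b\zeta+\zeta(Ab-b')\zeta$. Multiplying on the left by $C(I-\zeta A)^{-1}$ shows that
\[
G=\widehat G\,J,\qquad J:=\operatorname{diag}(1,\dots,1,\zeta).
\]
The map that sends $u\in\Delta^m$ to the polynomial part of $Ju$ is onto $\Delta^m$ and has a one-dimensional kernel. Since $\widehat G$ preserves strictly proper series, $u$ is admissible for $\Sigma$ exactly when its image is admissible for $\widehat\Sigma$. Hence
\[
\dim\Uimp=1+\dim\widehat{\mathcal{U}}_{\mathtt{imp}}.
\]
So $\widehat\Sigma$ is left-invertible by Lemma \ref{lem:U}, and $\hat\mu=\mu-1$ by Lemma \ref{lem:det}.

Let $\widehat{\mathcal{W}}$ be the smallest invariant subspace for $\widehat\Sigma$. We show that $\widehat{\mathcal{W}}+\K b$ is invariant for $\Sigma$. Take $w=\hat w+cb$, with $\hat w\in\widehat{\mathcal{W}}$ and $c\in\K$, and take $u=\col(u^\circ,u_m)$ with $Cw+Du=0$. Then $C\hat w+D^\circ u^\circ+Cbc=0$. Therefore the bracket in
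\[
Aw-w'+Bu=\big[A\hat w-\hat w'+B^\circ u^\circ+(Ab-b')c\big]+b(u_m-c')
\]
lies in $\widehat{\mathcal{W}}$, as required. It follows that $f\leqslant\hat f+1$. The induction hypothesis now gives
\[
\dim\Uimp\leqslant1+2(\mu-1)-\hat f\leqslant2\mu-f.\qedhere
\]
\end{proof}

For constant coefficients there is no resonance, and $\val\det(G^*G)$ is the multiplicity of the zero of $\det G(-s)^TG(s)$ at infinity. If this rational function is written with a denominator of degree $2n$ and a numerator of degree $2n_s$, Statement 2 becomes $\dim\Rea=n-n_s$. This is \cite[Theorem 4.7]{QaiBhaPal:21}.

\subsection{Sharpness of the bounds}

Consider the system $\Gamma_\lambda$ of \eqref{eq:Gamma}, now with $\lambda\in\R$. It has $f=0$, $\nu=1$ and $G=t+\lambda\zeta=\zeta(\lambda-\alpha)$. Thus $\mu=\rho=1$ and $\chi(\alpha)=\alpha-\lambda$. Since $G\,s^i=(\lambda-i)s^{i-1}$, the space $\Uimp$ is spanned by $\delta$, together with $\delta^{(\lambda)}$ when $\lambda$ is a positive integer. The corresponding jumps are $\col(1,1)$ and $\col(0,(-1)^\lambda)$.

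\begin{proposition}\label{prop:sharp}
Among left-invertible systems with polynomial coefficients, the following statements hold.
\begin{enumerate}
\item For all prescribed integers $\ell\geqslant1$, $\gamma\geqslant0$ and $\bar h_0\geqslant2$, there is a single-input single-output system with these data for which $\Rk_{h-1}\neq\Rea$.
\item For all prescribed $f,\nu\in\Nat$, every integer from $f$ to $f+2\nu$ occurs as $\dim\Rea$.
\item For all prescribed $f\leqslant\mu$ in $\Nat$, every integer from $\mu$ to $2\mu-f$ occurs as $\dim\Uimp$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{1.} Put $\lambda=\bar h_0-1$ and $w_0=u$. Feed the last state $w_\ell$ of the chain
\[
w_j'=w_{j-1}\quad(1\leqslant j<\ell),\qquad w_\ell'=t^\gamma w_{\ell-1}
\]
into $\Gamma_\lambda$. The transfer operator is a nonzero scalar, so the system is left-invertible. Order the states as $w_1,\dots,w_\ell,x_1,x_2$, and let $e_j$ be the unit vectors. For $j<\ell$, the module $L_j$ is generated by $e_1,\dots,e_j$. The modules $L_\ell=L_{\ell+1}$ are generated by $e_1,\dots,e_{\ell-1},t^\gamma e_\ell$. So $\ell$ and $\gamma$ have the prescribed values, and $\bar\Sigma=\Gamma_\lambda$ has the prescribed $\bar h_0=\lambda+1$. By Theorem \ref{thm:main}, $\Rea=\R^{\ell+2}$.

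An admissible input whose jump has $x_1\neq x_2$ must give $w_\ell$ an impulsive part of order $\lambda$. Each integration lowers the order by one, and multiplication by $t^\gamma$ lowers it by $\gamma$. So this input has order at least $\lambda+\gamma+\ell=h-1$, and it does not belong to $\Delta_{h-1}$.

\noindent\textbf{2 and 3.} The five integers in the following table are additive under direct sums of systems.
\[
\begin{array}{l|ccccc}
\text{system}&f&\nu&\mu&\dim\Rea&\dim\Uimp\\\hline
x'=u,\ y=x&1&0&1&1&1\\
x'=0,\ y=tu&0&1&1&0&1\\
\Gamma_{1/2}&0&1&1&1&1\\
\Gamma_1&0&1&1&2&2
\end{array}
\]
Take $f$ copies of the first system. Add $\nu$ systems (for Statement 2) or $\mu-f$ systems (for Statement 3), each chosen from the other three rows. If the sum is empty, use $x'=0$, $y=u$.
\end{proof}

The table also shows that the absence of resonances cannot be dropped from Theorem \ref{thm:transfer}. In the second row $\dim\Rea<\mu=\dim\Uimp$, and in the fourth row $\dim\Rea>\mu$.

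\section{Conclusion}
We have obtained a closed form for the strongly reachable subspace of every smooth time-varying state-space system, at every instant. The number of block columns used is a sum of three terms. The first is the length of the classical recursion. The other two vanish for constant coefficients and account for singularities and for integer roots of an indicial polynomial. The dimension of the subspace exceeds its generic value by at most $2\nu$. Both bounds are attained. For left-invertible systems, the transfer operator and the generic dimension give sharp bounds on the dimension of the space of admissible impulsive inputs. When such a system has no resonance, this space and the strongly reachable subspace have the same dimension, which is given by a determinant of the transfer operator.

\begin{thebibliography}{99}

\bibitem{Mor:73}
A.~S. Morse, Structural invariants of linear multivariable systems, SIAM Journal on Control 11 (1973) 446--465.

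\bibitem{HauSil:83}
M.~L.~J. Hautus, L.~M. Silverman, System structure and singular control, Linear Algebra and its Applications 50 (1983) 369--402.

\bibitem{QaiBhaPal:21}
I.~Qais, C.~Bhawal, D.~Pal, A matrix theoretic characterization of the strongly reachable subspace, arXiv:2111.04059 (2021).

\bibitem{Sil:69}
L.~M. Silverman, Inversion of multivariable linear systems, IEEE Transactions on Automatic Control 14 (1969) 270--276.

\bibitem{Ilc:89}
A.~Ilchmann, Time-varying linear control systems: a geometric approach, IMA Journal of Mathematical Control and Information 6 (1989) 411--440.

\bibitem{BerIlcWir:15}
T.~Berger, A.~Ilchmann, F.~Wirth, Zero dynamics and stabilization for analytic linear systems, Acta Applicandae Mathematicae 138 (2015) 17--57.

\bibitem{IlcMeh:05}
A.~Ilchmann, V.~Mehrmann, A behavioral approach to time-varying linear systems. Part 1: General theory, SIAM Journal on Control and Optimization 44 (2005) 1725--1747.

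\bibitem{BouMar:99}
H.~Bourl\`es, B.~Marinescu, Poles and zeros at infinity of linear time-varying systems, IEEE Transactions on Automatic Control 44 (1999) 1981--1985.

\bibitem{Bou:05}
H.~Bourl\`es, Impulsive systems and behaviors in the theory of linear dynamical systems, Forum Mathematicum 17 (2005) 781--807.

\bibitem{SaiMas:69}
M.~K. Sain, J.~L. Massey, Invertibility of linear time-invariant dynamical systems, IEEE Transactions on Automatic Control 14 (1969) 141--149.

\bibitem{VanDewVan:79}
P.~Van Dooren, P.~Dewilde, J.~Vandewalle, On the determination of the Smith--Macmillan form of a rational matrix from its Laurent expansion, IEEE Transactions on Circuits and Systems 26 (1979) 180--189.

\bibitem{Abr:99}
S.~A. Abramov, EG-eliminations, Journal of Difference Equations and Applications 5 (1999) 393--433.

\bibitem{DenLip:84}
J.~Denef, L.~Lipshitz, Power series solutions of algebraic differential equations, Mathematische Annalen 267 (1984) 213--238.

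\bibitem{Mal:74}
B.~Malgrange, Sur les points singuliers des \'equations diff\'erentielles, L'Enseignement Math\'ematique 20 (1974) 147--176.

\bibitem{SilMea:67}
L.~M. Silverman, H.~E. Meadows, Controllability and observability in time-variable linear systems, SIAM Journal on Control 5 (1967) 64--73.

\bibitem{Die:43}
J.~Dieudonn\'e, Les d\'eterminants sur un corps non commutatif, Bulletin de la Soci\'et\'e Math\'ematique de France 71 (1943) 27--45.

\bibitem{Goh:66}
B.~S. Goh, Necessary conditions for singular extremals involving multiple control variables, SIAM Journal on Control 4 (1966) 716--731.

\end{thebibliography}

\end{document}
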